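# Exact Dissipativity Conditions for Distributed $H_\infty$ Output Feedback and Attack Compensation on Networks with Unknown Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed attack detectors and controllers are commonly designed from coupled dissipation inequalities that are known only to be sufficient. We identify the synthesis problem that such inequalities solve exactly. Linear nodes, each with its own disturbance, know the types of their neighbours but not the size or wiring of the network. An $H_\infty$ bound is required uniformly over all such networks. Controllers may be nonlinear and of any finite order, provided they are globally Lipschitz and identical at nodes of the same type. If the wiring can switch, a suitable controller exists if and only if one finite system of linear matrix inequalities is feasible. If the wiring is fixed, the same holds once delay lines of some finite length are added to the inequalities. In both cases a linear time-invariant controller suffices. For fixed two-way links and nonsingular data, even centralized controllers designed separately for each network cannot improve the uniform bound.

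## I. Introduction

In a consensus-based observer network, a bias injected at one node spreads to the others. Deghat, Ugrinovskii, Shames and Langbort [1] showed how to detect such attacks. They recast the design as distributed stabilization by output injection, derived coupled linear matrix inequalities (LMIs) from vector dissipativity [2], and proposed attack compensation as the next step. Compensators followed in [3], [4], again under sufficient conditions, and it was remarked in [5] that little is known about when the LMIs can be solved. The same difficulty affects dissipativity-based distributed control in general [6]. When the LMIs fail, the designer cannot tell whether the fault lies with the storage functions, the linear controller, or the problem itself.

This paper answers that question for general output feedback, which includes detection and compensation. Each dissipation inequality involves only a node and its links. A design obtained from these inequalities therefore works on every network that looks locally like the given one. We prove the converse: if any globally Lipschitz local controller meets an $H_\infty$ specification uniformly on all these networks, then the inequalities are feasible. Constant supply rates correspond exactly to switching wiring, and supply rates with memory correspond exactly to fixed wiring. The necessity statements concern the whole family of networks, with a separate disturbance at each node. They do not concern a single prescribed graph with cycles.

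Our inequalities without memory have the form introduced by Langbort, Chandra and D'Andrea [6], and their sufficiency is essentially known from [6]–[8]. Convex synthesis with dynamic scalings was developed for gain scheduling in [9]. Existing converse results concern the analysis of a given system. They show that scalings or multipliers are exact against classes of uncertain operators [10]–[12], that additive Lyapunov functions on acyclic graphs come from link supply rates [13], or how the available information limits stability certificates [14]. Here the nodes and links are known exactly, and the controller is free. Optimality of linear controllers is known for a single plant [15] and for minimax quadratic teams [16], and approximate locality of centralized controllers is known for spatially invariant systems [17].

That local algorithms cannot distinguish a graph from its covers goes back to Angluin [18]. Covers were used to explain local relaxations of static problems in [19], [20], and Gaussian variables were used as minimax certificates in [16]. We also use the "lurking isometry" argument of interpolation theory [21]. The new ingredient is an adversary built from the dual of the synthesis LMIs. One part of its disturbance is invisible to the controller. As this part is gradually revealed, it starts an adjoint motion on which the controller has no effect. Isometries along the links fit both parts onto one network.

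Section II formulates the problem and Section III states the results. Sections IV and V prove sufficiency and necessity, and Section VI concludes.

*Notation:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $(a,b)$ is a stacked vector. Random vectors denoted by $\alpha,\beta,g,c$, with or without tildes, are centred Gaussian, and $\operatorname{Cov}a=\mathbb E\,aa'$. If a quantity $x$ is a linear function of a vector $\alpha$, we write $x(\alpha)$ for its value.

## II. Formulation of the distributed compensation problem

### A. Network topology

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a finite digraph without self-loops. Its vertices are called *types*. The edge $e=(j,i)$ has sender $j$ and receiver $i$, and $\mathbf V_i=\{j:(j,i)\in\mathbf E\}$.

The edges are partitioned into *links*. A *one-way* link is a single edge; its head is the receiver and its tail is the sender. A *two-way* link is a pair of opposite edges, with head and tail chosen arbitrarily. Put $\sigma_{ie}=1$ or $-1$ when $i$ is the receiver or the sender of $e$, respectively. Similarly, put $\sigma_{i\ell}=1$ or $-1$ when $i$ is the head or the tail of the link $\ell$.

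A *network* has $M$ nodes of each type, where $M\ge1$ is arbitrary. Its *wiring* assigns to each link a bijection between the nodes of the tail type and those of the head type. Both edges of a two-way link use this bijection. The wiring is *fixed* if it is constant in time. It is *switching* if it may change finitely often in each bounded interval; states do not jump at these changes. The fixed networks are the covers of $\mathbf G$, and $M=1$ gives $\mathbf G$ itself.

### B. Node dynamics

A node of type $i$ sends $p_e=x$ on each outgoing edge $e$ and obeys

$$
\begin{aligned}
\dot x&=A_ix+\sum_{j\in\mathbf V_i}A_{ij}p_{(j,i)}+B_iw+F_iu+d,\\
y&=C_ix+\sum_{j\in\mathbf V_i}C_{ij}p_{(j,i)}+D_iw,\qquad z=E_ix+J_iu .
\end{aligned}\tag{1}
$$

Here $w$ is the disturbance, $u$ the control, $y$ the measurement and $z$ the performance output. The input $d$ serves only to express internal stability.

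### C. The bias attack model

In [1], the nodes observe a process $\dot\theta=A\theta+B_2\xi$ through measurements $C_{2i}\theta+D_{2i}\xi+\bar D_{2i}\xi_i$. The attacker adds to observer $i$ the signal $f_i=\Upsilon\omega_i-\tilde f_i$, where $\Upsilon=[I\ 0]$, $\dot\omega_i=\Omega_i\omega_i+\Gamma_i\tilde f_i$ and $\tilde f_i\in L_2$. A node that estimates and cancels this signal runs

$$
\dot{\hat\theta}_i=A\hat\theta_i+f_i-\Upsilon\hat\omega_i-u_i^1,\qquad \dot{\hat\omega}_i=\Omega_i\hat\omega_i-u_i^2 .
$$

Its errors $\tilde\theta_i=\theta-\hat\theta_i$, $\tilde\omega_i=\omega_i-\hat\omega_i$ and its innovations satisfy

$$
\begin{aligned}
\dot{\tilde\theta}_i&=A\tilde\theta_i-\Upsilon\tilde\omega_i+B_2\xi+\tilde f_i+u_i^1,\qquad
\dot{\tilde\omega}_i=\Omega_i\tilde\omega_i+\Gamma_i\tilde f_i+u_i^2,\\
y_i&=\Big(C_{2i}\tilde\theta_i+D_{2i}\xi+\bar D_{2i}\xi_i,\ \sum_{j\in\mathbf V_i}(\tilde\theta_j-\tilde\theta_i)\Big).
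\end{aligned}\tag{2}
$$

This has the form (1) with $w=(\xi,\xi_i,\tilde f_i)$. The detector error system of [1] is (2) under static output feedback. As in the dissipation inequalities of [1], we regard the disturbance and initial error of each node as separate variables. Our guarantees therefore cover a common $\xi$, while our necessity statements refer to the node-wise model.

### D. Admissible controllers

A *local controller* assigns to each type a finite-dimensional state $s$ with $s(0)=0$. At each time the nodes exchange messages along the edges in a fixed finite number of instantaneous rounds. Each message is a finite-dimensional function of $t$, $s$, $y$ and the messages received in earlier rounds. The pair $(\dot s,u)$ is a function of $t$, $s$, $y$ and all received messages.

These functions depend only on the type of the node. They are continuous in $t$ and globally Lipschitz in the other arguments, uniformly on bounded time intervals.

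**Problem 1.** Given $\gamma>0$, find a local controller and $\varepsilon>0$ such that

$$
\varepsilon\|x(T)\|^2+\int_0^T\big(\|z\|^2+\varepsilon\|x\|^2\big)dt\le(\gamma^2-\varepsilon)\int_0^T\|w\|^2dt+\frac1\varepsilon\Big(\|x(0)\|^2+\int_0^T\|d\|^2dt\Big)\tag{3}
$$

on every network of the class considered, for all $T$, all $x(0)$ and all $w,d\in L_2[0,T]$. The vectors in (3) are stacked over all nodes.

## III. Controller design

We use one dissipation inequality for motions that the controller cannot see, and one for adjoint motions that it cannot affect.

The *adjoint* of a node has free variables $\lambda$, $\zeta$, and a vector $q_e$ on each outgoing edge. It determines $\dot\lambda$, $\tilde w$, $\tilde u$ and the vectors $q_e$ on incoming edges through the identity

$$
\dot\lambda'x+\lambda'\dot x=-\zeta'z+\tilde w'w+\tilde u'u+\lambda'd+\sum_e\sigma_{ie}q_e'p_e .\tag{4}
$$

Sums over $e$ or $\ell$ run over the edges or links at the node. For (1), this identity gives

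$$
-\dot\lambda=A_i'\lambda+E_i'\zeta+\sum_{e\text{ outgoing}}q_e,\quad \tilde w=B_i'\lambda,\quad \tilde u=F_i'\lambda+J_i'\zeta,\quad q_{(j,i)}=A_{ij}'\lambda .
$$

For an integer $n\ge0$ and a number $h>0$, the Padé delay line driven by $p=p^0$ is

$$
\dot\mu^m=\tfrac2h(p^{m-1}-\mu^m),\qquad p^m=2\mu^m-p^{m-1},\qquad m=1,\dots,n.\tag{5}
$$

Write it as $\dot\mu=\mathcal A\mu+\mathcal Bp$; the matrix $\mathcal A$ is Hurwitz. At each end of each edge, attach a line $\mu_e$ driven by $p_e$ and a time-reversed line $-\dot\nu_e=\mathcal A\nu_e+\mathcal Bq_e$.

Let $\bar x$ consist of $x$ and all lines $\mu_e$ at the node, and let $\bar\lambda$ consist of $\lambda$ and all lines $\nu_e$. Put $\bar p_e=(p_e,\mu_e)$ and $\bar q_e=(q_e,\nu_e)$. A subscript $\ell$ means stacking over the edges of $\ell$.

The decision variables are symmetric matrices $X_i,Y_i,S_\ell,R_\ell$ and arbitrary matrices $\Psi_e$. With $\ell$ the link containing $e$, define $\Pi_i$ and $\Phi_e$ by

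$$
\bar\lambda'\Pi_i\bar x=\lambda'x+\sum_e\sigma_{ie}\nu_e'\Psi_e\mu_\ell,\qquad
\bar q_e'\Phi_e\bar p_\ell=q_e'p_e+\dot\nu_e'\Psi_e\mu_\ell+\nu_e'\Psi_e\dot\mu_\ell .\tag{6}
$$

Both are affine in the $\Psi_e$. For each type $i$ we require

$$
2\bar x'X_i\dot{\bar x}+\|z\|^2-\gamma^2\|w\|^2-\sum_\ell\sigma_{i\ell}\,\bar p_\ell'S_\ell\bar p_\ell<0\tag{7}
$$

for all nonzero $\alpha=(\bar x,w,\text{incoming }p_e)$ with $y=0$, where $u=0$ and $d=0$. We also require

$$
-2\bar\lambda'Y_i\dot{\bar\lambda}+\gamma^{-2}\|\tilde w\|^2-\|\zeta\|^2+\sum_\ell\sigma_{i\ell}\,\bar q_\ell'R_\ell\bar q_\ell<0\tag{8}
$$

for all nonzero $\beta=(\bar\lambda,\zeta,\text{outgoing }q_e)$ with $\tilde u=0$. Finally, for every type $i$ and every one-way link $\ell=\{e\}$, we require

$$
\begin{bmatrix}X_i&\Pi_i'\\ \Pi_i&Y_i\end{bmatrix}>0,\qquad
\begin{bmatrix}S_\ell&\Phi_e'\\ \Phi_e&R_\ell\end{bmatrix}>0 .\tag{9}
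$$

These are LMIs whose size does not depend on $M$. For $n=0$ there are no lines, $h$ plays no role, and the off-diagonal blocks in (9) are identities.

**Theorem 1.** Problem 1 is solvable for switching networks if and only if (7)–(9) are feasible with $n=0$. In that case it is solved by an exponentially stabilizing linear time-invariant local controller whose order at each node equals that of the node.

**Theorem 2.** Problem 1 is solvable for fixed networks if and only if (7)–(9) are feasible for some $n\ge0$ and $h>0$. In that case it is solved by an exponentially stabilizing linear time-invariant local controller.

A *centralized controller* for a given network is any causal map from all measurements to all controls for which the closed loop has a unique solution, with $u\in L_2$, on every interval $[0,T]$.

**Theorem 3.** Suppose all links are two-way, and $D_iD_i'>0$ and $J_i'J_i>0$ for all $i$. Then the conditions of Theorem 2 hold if and only if every fixed network has a centralized controller satisfying (3), with $\varepsilon$ independent of the network.

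If the links form a tree, every fixed network is a disjoint union of copies of $\mathbf G$. Theorem 2 then characterizes the levels attainable by local controllers on $\mathbf G$ itself.

For the attack model (2), take all links one-way and let $z$ penalize only the errors. Then $F_i=I$ and $J_i=0$, so $\tilde u=0$ means $\lambda=0$. With $n=0$, conditions (8) and (9) are met by large $Y_i,R_\ell$ whenever $X_i,S_\ell>0$. Only (7) remains. Up to a stability margin, it is the vector dissipation inequality of [1] with the gains eliminated and with free matrices $S_\ell$ in place of $\pi_jX_j$. By Theorem 1, this change makes the condition exact for switching networks.

*Example 1 (the change matters).* Take a scalar process with $A=0$ and $\Omega_i=\left[\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right]$. Let $\mathbf G$ be a ring of at least four vertices with one-way links in both directions, and let $C_{2i}\ne0$ only for $i=1$.

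With $V_i=x_i'X_ix_i$ and $w=0$, the inequality of [1] implies $\dot V_i+3\pi_iV_i\le\sum_{j\in\mathbf V_i}\pi_jV_j$, where $\pi_j>0$. Put $t_j=1/(\pi_jX_j^{11})$. For $i\neq1$, set all $\tilde\omega$ to zero, take $\tilde\theta_{i\pm1}=t_{i\pm1}$, and let $\tilde\theta_i$ be their mean. Then $\dot V_i=0$, so $t_i\ge\frac34(t_{i-1}+t_{i+1})$. For $i=2,3,4$ this gives $t_3\ge\frac98t_3$. Hence that inequality fails for every $\gamma$.

In contrast, (7) with $n=0$ and $X_i,S_\ell>0$ is feasible for large $\gamma$. It suffices to check this for $w=0$. Otherwise the separation argument of Section V-A gives nontrivial random local variables with $y=0$ and $\mathbb E(\dot xx'+x\dot x')\ge0$, whose received covariances are at most the sent ones. Each $\mathbb E\tilde\theta_i^2$ is then at most the mean of its two neighbours, so all are equal to $\mathbb E\tilde\theta_1^2=0$. A semidefinite matrix with a zero diagonal entry has a zero row. Applying this twice gives $\tilde\omega_i=0$, so all the variables vanish, a contradiction.

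*Example 2 (memory matters).* Join $\dot x_1=x_1+u_1$ and $\dot x_2=2x_2+u_2$ by a two-way link, with $z=x$ and the single measurement $y_2=x_2-x_1+w$. An observer-based controller at node 2 solves Problem 1 for fixed networks and large $\gamma$. For $n=0$, adding the two inequalities (7) at $x_1=x_2=1$, $w=0$ gives $2X_1+4X_2<0$. So for switching networks Problem 1 has no solution for any $\gamma$.

## IV. Proof of sufficiency

In all proofs we rescale $w$ so that $\gamma=1$. We use Finsler's lemma: if a quadratic form is negative definite on the null space of a negative semidefinite form $\mathcal N$, then adding any sufficiently large multiple of $\mathcal N$ makes it negative definite.

### A. The case $n=0$

For later use, we allow slightly more general nodes. A sent signal may be any linear function of $(x,u)$ and, on a two-way link, of the signal received on that link. We assume that this creates no algebraic loop and no direct dependence of measurements on controls.

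**Lemma 1.** For such nodes, feasibility of (7)–(9) with $n=0$ yields a controller as in Theorem 1.

*Proof.* We first cut the one-way links. On such a link with signal $p$, introduce a message $m$ and the invertible change of variables

$$
\Theta=\big(R^{-1/2}p,\ (S-R^{-1})^{1/2}(p-m)\big),
$$

which is well defined by (9). At the tail, append $m$ to $u$ and $\Theta$ to $z$. At the head, append $m$ to $y$ and $\Theta$ to $w$.

When $m=0$ we have $\|\Theta\|^2=p'Sp$. In the adjoint, the part appended to $\tilde w$ at the head is $(R^{1/2}q,0)$. At the tail, $\tilde u=0$ forces the part appended to $\zeta$ to have the same form. Hence the modified nodes satisfy (7) and (8) with only the two-way links left in the sums.

For a given wiring, the cut network has the form

$$
\dot x=Ax+Bw+Fu+d,\qquad y=Cx+Dw,\qquad z=Ex+Ju .
$$

Call a wiring-dependent matrix *local* if multiplication by it can be carried out by fixed linear rules in finitely many rounds over two-way links. All the matrices above are local, and $D,J$ are block diagonal. Sums, products and transposes of local matrices are local, and their norms are bounded independently of the network.

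Let $X,Y$ be block diagonal with blocks $X_i,Y_i$. Apply Finsler's lemma at each node and sum over the nodes. The link terms cancel. For some $\rho,\delta>0$ independent of the network we obtain

$$
\begin{aligned}
\mathcal Q(x,w)&:=2x'X(Ax+Bw)+\|Ex\|^2-\|w\|^2\le\rho\|Cx+Dw\|^2-\delta\|x\|^2,\\
\tilde{\mathcal Q}(\lambda,\zeta)&:=2\lambda'Y(A'\lambda+E'\zeta)+\|B'\lambda\|^2-\|\zeta\|^2\le\rho\|F'\lambda+J'\zeta\|^2-\delta\|\lambda\|^2 .
\end{aligned}
$$

The maximizer of $\mathcal Q-\rho\|Cx+Dw\|^2$ over $w$ is $Wx$, where $W=(I+\rho D'D)^{-1}(B'X-\rho D'C)$ is local. Put $L=\rho(C+DW)'$. The left side of the next inequality has the same maximizer, so

$$
\mathcal Q(x,w)-2x'L(Cx+Dw)\le-\delta\|x\|^2-\|w-Wx\|^2 .\tag{10}
$$

In the same way there is a local $\tilde L$ with

$$
\tilde{\mathcal Q}(\lambda,\zeta)-2\lambda'\tilde L(F'\lambda+J'\zeta)\le-\delta\|\lambda\|^2 .\tag{11}
$$

By (9), $Z=X-Y^{-1}>0$. Define a controller with state $\hat x$ by

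$$
\begin{gathered}
\lambda=Y^{-1}\hat x,\quad u=-\tilde L'\lambda,\quad \hat w=B'\lambda,\quad \hat z=E\hat x+Ju,\quad \hat f=A\hat x+B\hat w+Fu,\\
\dot{\hat x}=\hat f+Z^{-1}\big[L(y-C\hat x-D\hat w)+Y^{-1}\hat f+A'\lambda+E'\hat z\big].
\end{gathered}
$$

All its matrices are local. Put $\check x=x-\hat x$, $\check w=w-\hat w$ and $V=x'Y^{-1}x+\check x'Z\check x$. For $d=0$, expansion gives

$$
\dot V+\|z\|^2-\|w\|^2=\big[2\lambda'\hat f+\|\hat z\|^2-\|\hat w\|^2\big]+\big[\mathcal Q(\check x,\check w)-2\check x'L(C\check x+D\check w)\big].
$$

The first bracket is the left side of (11) at $\zeta=\hat z$, and (10) bounds the second. Restoring $d$, we obtain a network-independent $\delta_1>0$ such that

$$
\dot V+\|z\|^2-\|w\|^2\le-\delta_1\big(\|x\|^2+\|\hat x\|^2+\|w\|^2\big)+\delta_1^{-1}\|d\|^2 .
$$

Now reconnect the one-way links. This creates no algebraic loop, since $u$ and $m$ depend only on $\hat x$. The appended parts of $\|z\|^2$ and $\|w\|^2$ cancel on the left. As $V$ does not depend on the wiring, exponential stability and (3) follow under arbitrary switching. ∎

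### B. The case $n>0$

Suppose (7)–(9) hold. We enlarge the nodes in a way that has no effect on a fixed network, and then apply Lemma 1.

For each edge $e$ of a link $\ell$, give the sender the line $\mu_e$, a state $\kappa^{\rm s}$ and a new control $u_e$. It transmits $\bar p_e$ and $v=(v^1,v^2)$, where

$$
v^1=p_e+\mathcal B'\kappa^{\rm s},\qquad v^2=\Psi_e\dot\mu_\ell-\mathcal A'\Psi_e\mu_\ell+u_e,\qquad \dot\kappa^{\rm s}=\mathcal A'\kappa^{\rm s}-v^2 .
$$

The receiver has its own line $\mu_e$, driven by $p_e$, and a state with $\dot\kappa^{\rm r}=\mathcal A'\kappa^{\rm r}+v^2$. It uses $v^1+\mathcal B'\kappa^{\rm r}$ in place of $p_e$ in (1). It also measures the difference between the received $\mu_e$ and its own. These nodes belong to the class of Lemma 1.

On a fixed network, start the new states at zero and leave them undisturbed. Then $\kappa^{\rm r}=-\kappa^{\rm s}$, so $v^1+\mathcal B'\kappa^{\rm r}=p_e$, and the new measurements vanish. A controller for the enlarged nodes thus gives one for the original nodes: feed it zeros for the new measurements and discard the new controls. It remains to verify the memoryless LMIs for the enlarged nodes.

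For zero controls and zero measurements, put

$$
a^{\rm s}=\kappa^{\rm s}+\Psi_e\mu_\ell,\qquad b=v-\Phi_e\bar p_\ell,\qquad a^{\rm r}=\kappa^{\rm r}-\Psi_e\mu_\ell .
$$

By (6), $\Phi_e\bar p_\ell=(p_e-\mathcal B'\Psi_e\mu_\ell,\ \Psi_e\dot\mu_\ell-\mathcal A'\Psi_e\mu_\ell)$. Therefore

$$
\dot a^{\rm s}=\mathcal A'a^{\rm s},\quad b=(\mathcal B'a^{\rm s},0)\quad\text{at the sender};\qquad \dot a^{\rm r}=\mathcal A'a^{\rm r}+b^2\quad\text{at the receiver}.\tag{12}
$$

Where these variables vanish, the node reduces to the one in (7).

Let $P>0$ solve $\mathcal AP+P\mathcal A'=-I$. Add $\rho\rho_2\,a^{{\rm s}\prime}Pa^{\rm s}$ and $\rho\,a^{{\rm r}\prime}Pa^{\rm r}$ to the two storage functions. Add $\rho\rho_1\|b\|^2$ to the supply passed from sender to receiver. The left side of (7) changes by $\rho$ times

$$
-\|a^{\rm r}\|^2+2a^{{\rm r}\prime}Pb^2-\rho_1\|b\|^2\qquad\text{or}\qquad-\rho_2\|a^{\rm s}\|^2+\rho_1\|\mathcal B'a^{\rm s}\|^2
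$$

at the receiver or the sender, respectively. Both forms are negative definite if first $\rho_1$ and then $\rho_2$ is chosen large. By Finsler's lemma, the enlarged inequality (7) holds for all large $\rho$.

In the adjoint, denote the costates of the $\kappa$'s by $\nu_e$ and those of the $\mu_e$'s by $\tilde a^{\rm s},\tilde a^{\rm r}$. Denote the signals adjoint to $v$ and $\bar p_e$ by $\bar q_e$ and $\tilde b$. By (4), when $\tilde u=0$ we have $\bar q_e=(q_e,\nu_e)$ and $-\dot\nu_e=\mathcal A\nu_e+\mathcal Bq_e$ at both ends, and

$$
-\dot{\tilde a}^{\rm r}=\mathcal A'\tilde a^{\rm r},\quad \tilde b=(\mathcal B'\tilde a^{\rm r},0)\quad\text{at the receiver};\qquad -\dot{\tilde a}^{\rm s}=\mathcal A'\tilde a^{\rm s}+\tilde b^2\quad\text{at the sender}.
$$

This is (12) with time and direction reversed. Where these variables vanish we recover (8), so the same additions establish the enlarged inequality (8).

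Finally, where all the variables $a,b,\tilde a,\tilde b$ vanish, the pairing of enlarged state and costate is $\bar\lambda'\Pi_i\bar x$. On a one-way link the pairing of the signals is $\bar q_e'\Phi_e\bar p_e$. Thus (9) and Finsler's lemma give the enlarged coupling conditions for large $\rho$. This proves sufficiency in Theorem 2. ∎

## V. Proof of necessity

Suppose a local controller satisfies (3), where we may assume $\varepsilon<1$. Fix $T=2/\varepsilon^2$, let $K$ be a large integer, and put $h=T/(K+1)$. Take $n=0$ in the switching case and $n=K$ in the fixed case. We assume that (7)–(9) are infeasible and derive a contradiction for large $K$. Constants in $O(h)$ may depend on $T$, the node matrices and the controller, but not on $K$ or the network.

### A. A certificate of infeasibility

By separation from the open cone of negative definite matrices, the LMIs have positive semidefinite multipliers, not all zero, whose Lagrangian is nonnegative for all values of the decision variables. Regard the multipliers as covariances of centred Gaussian vectors: $\alpha_i$ for (7), $\beta_i$ for (8), and $(g_i,-\tilde g_i)$ and $(c_\ell,-\tilde c_\ell)$ for (9). Thus $y(\alpha_i)=0$ and $\tilde u(\beta_i)=0$. The vectors $g,\tilde g,c,\tilde c$ have the formats of $\bar x,\bar\lambda,\bar p,\bar q$. Put $c_\ell=\tilde c_\ell=0$ on two-way links.

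The coefficient of each decision variable in the Lagrangian must vanish. With superscripts hd and tl for the head and tail of a link, this gives

$$
\mathbb E(\dot{\bar x}\bar x'+\bar x\dot{\bar x}')=\operatorname{Cov}g,\qquad -\mathbb E(\dot{\bar\lambda}\bar\lambda'+\bar\lambda\dot{\bar\lambda}')=\operatorname{Cov}\tilde g,\tag{13}
$$

$$
\operatorname{Cov}\bar p^{\rm tl}=\operatorname{Cov}\bar p^{\rm hd}+\operatorname{Cov}c,\qquad \operatorname{Cov}\bar q^{\rm hd}=\operatorname{Cov}\bar q^{\rm tl}+\operatorname{Cov}\tilde c,\tag{14}
$$

$$
\mathbb E\,\nu_\ell(\tilde g^{\rm tl})\mu_\ell(g^{\rm tl})'=\mathbb E\,\nu_\ell(\tilde g^{\rm hd})\mu_\ell(g^{\rm hd})'+\mathbb E\big[\dot\nu(\tilde c)\mu(c)'+\nu(\tilde c)\dot\mu(c)'\big].\tag{15}
$$

Write $\langle x\rangle$ for the sum of $\mathbb E\|x\|^2$ over the types, and likewise for other variables. The constant term of the Lagrangian is

$$
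\Lambda=\langle z\rangle-\langle w\rangle+\langle\tilde w\rangle-\langle\zeta\rangle+2\eta\ge0,\qquad
\eta=\sum_i\mathbb E\,\lambda(\tilde g_i)'x(g_i)+\sum_\ell\mathbb E\,q(\tilde c_\ell)'p(c_\ell).\tag{16}
$$

**Lemma 2.** The certificate can be scaled so that $\langle x\rangle+\langle w\rangle+\langle\lambda\rangle=1$. The second moments of $p,q,\zeta,\dot x,\dot\lambda,x(g),\lambda(\tilde g),p(c),q(\tilde c)$ are then bounded independently of $n$ and $h$.

*Proof.* Suppose the sum is zero. Then $p_e=0$ at every sender. By (13), the covariance $\Sigma$ of the line there satisfies $\mathcal A\Sigma+\Sigma\mathcal A'\ge0$, so $\Sigma=0$ because $\mathcal A$ is Hurwitz. Now (14) and (13) show that all $\alpha_i,c_\ell,g_i$ vanish. The same argument, starting from $q_e=0$ at the receivers, shows that all adjoint quantities other than $\zeta$ vanish. Then (16) gives $\zeta=0$, so all multipliers are zero, a contradiction.

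After scaling, (14) bounds $p,q,p(c),q(\tilde c)$. This bounds $\dot x$, and (13) bounds $x(g)$. Also, (13) gives $\langle\lambda(\tilde g)\rangle=O(1+\langle\zeta\rangle^{1/2})$. Hence (16) gives $\langle\zeta\rangle=O(1+\langle\zeta\rangle^{1/4})$, and the remaining bounds follow. ∎

### B. Random node trajectories and their interconnection

For any variable with a derivative, write $x^\pm=x\pm\frac h2\dot x$. By (13) and (5),

$$
\operatorname{Cov}\bar x^+=\operatorname{Cov}\bar x^-+h\operatorname{Cov}g,\qquad \operatorname{Cov}\bar\lambda^-=\operatorname{Cov}\bar\lambda^++h\operatorname{Cov}\tilde g,\tag{17}
$$

$$
\begin{aligned}
\mu^+&=(p^0,\dots,p^{n-1}),&\mu^-&=(p^1,\dots,p^n),\\
\nu^-&=(q^0,\dots,q^{n-1}),&\nu^+&=(q^1,\dots,q^n),
\end{aligned}\tag{18}
$$

where $q^0=q$ and $q^m=2\nu^m-q^{m-1}$.

Give each type its own probability space, generated by a Hilbert space $\mathcal H=\mathcal H_{-1}\oplus\dots\oplus\mathcal H_K$ of centred jointly Gaussian variables. Take every summand separable and infinite-dimensional. Let $\mathcal V_k=\mathcal H_{-1}\oplus\dots\oplus\mathcal H_{k-1}$, and let $\mathcal F_k$ be the $\sigma$-algebra it generates. Everything the controller knows during the $k$-th step $[kh,(k+1)h)$ will be $\mathcal F_k$-measurable.

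For $0\le k<K$, choose a copy $(g_k,\tilde g_k)$ of $(g,\tilde g)$ with entries in $\mathcal H_k$. For $0\le k\le K$, there are copies $\alpha_k$ of $\alpha$ with entries in $\mathcal V_k^\perp$, and copies $\beta_k$ of $\beta$ with entries in $\mathcal V_k$, such that

$$
\bar x_k^+=\bar x_{k+1}^-+\sqrt h\,g_k,\qquad \bar\lambda_{k+1}^-=\bar\lambda_k^++\sqrt h\,\tilde g_k .\tag{19}
$$

Here a subscript $k$ means evaluation at $\alpha_k$ or $\beta_k$. To see this, construct the $\alpha_k$ backwards from $\alpha_K$ and the $\beta_k$ forwards from $\beta_0$. By (17), each right side of (19) has the required covariance. It can therefore be completed to a copy of $\alpha$ or $\beta$ using unused directions of $\mathcal H_k$.

**Lemma 3.** Let $n=K$. For each link, $\mathcal H^{\rm tl}$ and $\mathcal H^{\rm hd}$ can be identified by a unitary map so that, for $k=0,\dots,K$,

$$
\mathcal V_k^{\rm hd}=\mathcal V_k^{\rm tl}\oplus\mathcal W_k,\qquad p_k^{\rm tl}=p_k^{\rm hd}+p(c_k),\qquad q_k^{\rm hd}=q_k^{\rm tl}+q(\tilde c_k),\tag{20}
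$$

where $\mathcal W_k$ is spanned by the entries of a copy $(c_k,\tilde c_k)$ of $(c,\tilde c)$. If $n=0$, the same holds with a separate identification for each $k$.

*Proof.* Put $\phi=\sqrt h\,(\mu_\ell(g),\nu_\ell(\tilde g))$ at each end, and $\psi^\pm=(\mu^\pm(c),\nu^\pm(\tilde c))$. Then

$$
\operatorname{Cov}\phi^{\rm tl}+\operatorname{Cov}\psi^-=\operatorname{Cov}\phi^{\rm hd}+\operatorname{Cov}\psi^+ .\tag{21}
$$

For the diagonal blocks, apply (14) to $\mu^\pm$ and $\nu^\pm$, subtract, and use (17). The off-diagonal block is (15), since $\nu^+\mu^{+\prime}-\nu^-\mu^{-\prime}=h(\dot\nu\mu'+\nu\dot\mu')$.

Start with abstract spaces $\mathcal W_k$ spanned by copies of $(c,\tilde c)$. Two finite families with equal Gram matrices in separable infinite-dimensional Hilbert spaces are related by a unitary map. So (14) and (21) give unitary maps

$$
\begin{aligned}
\mathcal H_{-1}^{\rm tl}\oplus\mathcal W_0&\to\mathcal H_{-1}^{\rm hd},&\bar q_0^{\rm tl}+\tilde c_0&\mapsto\bar q_0^{\rm hd},\\
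\mathcal H_k^{\rm tl}\oplus\mathcal W_{k+1}&\to\mathcal H_k^{\rm hd}\oplus\mathcal W_k,&\phi_k^{\rm tl}+\psi_{k+1}^-&\mapsto\phi_k^{\rm hd}+\psi_k^+\qquad(0\le k<K),\\
\mathcal H_K^{\rm tl}&\to\mathcal H_K^{\rm hd}\oplus\mathcal W_K,&\bar p_K^{\rm tl}&\mapsto\bar p_K^{\rm hd}+c_K .
\end{aligned}
$$

Use them in this order as identifications. Induction gives the first relation in (20), and the last map gives $\mathcal H^{\rm tl}=\mathcal H^{\rm hd}$.

Put $\Delta_k=\bar p_k^{\rm tl}-\bar p_k^{\rm hd}-c_k$ and $\tilde\Delta_k=\bar q_k^{\rm hd}-\bar q_k^{\rm tl}-\tilde c_k$. Then $\Delta_K=0$ and $\tilde\Delta_0=0$. By (19) and the middle identification,

$$
\mu^+(\Delta_k)=\mu^-(\Delta_{k+1}),\qquad \nu^-(\tilde\Delta_{k+1})=\nu^+(\tilde\Delta_k).
$$

Since $n=K$, (18) gives $p^0(\Delta_k)=p^{K-k}(\Delta_K)=0$ and $q^0(\tilde\Delta_k)=q^k(\tilde\Delta_0)=0$. This proves (20).

For $n=0$ and a given $k$, use only the first and last maps, with the variables of step $k$ and with $\mathcal V_k$, $\mathcal V_k^\perp$ in place of $\mathcal H_{-1}$, $\mathcal H_K$. ∎

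A unitary map between Gaussian spaces extends to all random variables they generate and preserves joint laws. We use it to carry signals across the link. The identifications on different links need not be compatible around cycles.

### C. The closed loop

We now run the controller on these random variables. During step $k$, let $\chi$ obey the node equations (1), with $\chi(0)=0$, inputs $w=\tilde w_k$ and $d=\varepsilon\lambda_k$, and received signals $\chi_j+p(c_k)$. The resulting measurement drives the controller, whose messages cross the links unchanged. Call the performance output $z^\chi$. At the end of step $k<K$, add $\sqrt h\,x(g_k)$ to $\chi$.

By (20), an $\mathcal F_k$-measurable signal at a sender is $\mathcal F_k$-measurable at the receiver. On a two-way link this holds in both directions, because $\mathcal W_k=0$. The equations thus form a Lipschitz differential equation in the product of the spaces $L_2(\mathcal F_k)$, and have a solution there. The jumps are orthogonal, with total variance $O(T)$. By Lemma 2 and Gronwall's inequality, all signals are bounded in mean square independently of $h$.

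During step $k$, put

$$
x^\circ(t)=x_k+\big(t-(k+\tfrac12)h\big)\dot x_k,\qquad \lambda^\circ(t)=\lambda_k+\big(t-(k+\tfrac12)h\big)\dot\lambda_k .
$$

By (19), $x^\circ+\chi$ is continuous. By (20) and $y(\alpha_k)=0$, it satisfies the closed-loop equations with the same controller signals and with

$$
w=w_k+\tilde w_k,\qquad d=\varepsilon\lambda_k,\qquad z=z_k+z^\chi,
$$

except that $x_k$ stands for $x^\circ(t)$ on the right sides. This error is $O(h)$ in root mean square.

**Lemma 4.** These signals satisfy (3) up to $O(h)$, with each squared norm replaced by its expectation summed over the types.

*Proof.* Draw $M$ independent sample trajectories of each type. Fix a link and an interval on which its identification is constant. The signals and messages on the link form a random element of an $L_2$ space over that interval. This element has a finite second moment and the same law at both ends.

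Empirical measures of such a law converge to it almost surely in the quadratic Wasserstein distance. Indeed, they converge weakly and their second moments converge, which is equivalent to Wasserstein convergence [22, Theorem 6.9]. By Birkhoff's theorem, an optimal coupling of two uniform $M$-point measures can be taken to be a bijection. Hence the samples at the two ends can be matched with mean squared mismatch tending to zero as $M\to\infty$.

Use these bijections as the wiring. It is fixed when $n=K$, and it switches at multiples of $h$ when $n=0$. The samples solve the equations of this finite network up to residuals of root mean square $O(h)+o(1)$. There are finitely many message rounds, so the closed-loop equations and outputs are Lipschitz in the states and residuals, with constants independent of $M$ and of the wiring.

By Gronwall's inequality, the exact solution with the sampled $x(0),w,d$ differs from the samples by $O(h)+o(1)$ in root mean square. This holds for the states uniformly in time and for $z$ in $L_2[0,T]$. Apply (3) to the exact solution, divide by $M$, and let $M\to\infty$. ∎

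The vector $\alpha_k$ is centred and independent of $\mathcal F_k$, so its cross terms with $\chi$, $z^\chi$ and $\tilde w_k$ vanish. Lemma 4 therefore gives

$$
\varepsilon\langle\chi(T)\rangle+\int_0^T\langle z^\chi\rangle dt+T\big(\langle z\rangle+\varepsilon\langle x\rangle\big)\le T\big((1-\varepsilon)\langle w\rangle+\langle\tilde w\rangle+\varepsilon\langle\lambda\rangle\big)+\frac{\langle x\rangle}\varepsilon+O(h).\tag{22}
$$

To bound $z^\chi$ from below, we follow the quantity $\sum_i\mathbb E\,\lambda^{\circ\prime}\chi$. Within a step its derivative is given by (4), up to $O(h)$. The control does not appear, because $\tilde u(\beta_k)=0$. The terms of a two-way link cancel. A one-way link contributes

$$
\mathbb E\big(q_k^{\rm tl}+q(\tilde c_k)\big)'\big(\chi^{\rm tl}+p(c_k)\big)-\mathbb E\,q_k^{{\rm tl}\,\prime}\chi^{\rm tl}=\mathbb E\,q(\tilde c)'p(c),
$$

since $\mathcal W_k$ is independent of $\mathcal F_k^{\rm tl}$. Each jump contributes $h\sum_i\mathbb E\,\lambda(\tilde g_i)'x(g_i)$, since $\mathcal H_k$ is independent of $\mathcal F_k$. Therefore

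$$
\int_0^T\sum_i\mathbb E\,\zeta_k'z^\chi\,dt=T\big(\langle\tilde w\rangle+\varepsilon\langle\lambda\rangle+\eta\big)-\sum_i\mathbb E\,\lambda^\circ(T)'\chi(T)+O(h),\tag{23}
$$

where $k$ is the step containing $t$.

Now combine (22) and (23) using $\|z^\chi\|^2\ge2\zeta_k'z^\chi-\|\zeta_k\|^2$ and $\varepsilon\|\chi\|^2-2\lambda^{\circ\prime}\chi\ge-\|\lambda^\circ\|^2/\varepsilon$. With the scaling of Lemma 2, the result is

$$
T(\Lambda+\varepsilon)\le\frac{\langle x\rangle+\langle\lambda\rangle}{\varepsilon}+O(h)\le\frac1\varepsilon+O(h).\tag{24}
$$

Since $\Lambda\ge0$ and $T\varepsilon=2/\varepsilon$, this is false for large $K$. Theorems 1 and 2 are proved. ∎

### D. Proof of Theorem 3

A local controller is also a centralized one, so only the converse needs proof. Fix a network, its centralized controller, and $\tau\in[0,T]$. With zero data, (3) gives $x=0$ and $z=0$, hence $u=0$ because $J_i'J_i>0$. By causality, the controller outputs zero as long as it has measured zero.

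Take any network trajectory on $[0,\tau]$ with $u=0$, $d=0$ and $y=0$. By uniqueness it is a closed-loop trajectory. Take also any trajectory of the adjoint network on $[\tau,T]$ with $\tilde u=0$, and apply $w=\tilde w$ and $d=\varepsilon\lambda$ after time $\tau$. Then (3), (4) and the two completions of squares used above give

$$
\begin{aligned}
&\int_0^\tau\big(\|z\|^2+\varepsilon\|x\|^2-(1-\varepsilon)\|w\|^2\big)dt+2\lambda(\tau)'x(\tau)\\
&\qquad+\int_\tau^T\big(\|\tilde w\|^2+\varepsilon\|\lambda\|^2-\|\zeta\|^2\big)dt\le\frac{\|x(0)\|^2+\|\lambda(T)\|^2}\varepsilon .
\end{aligned}\tag{25}
$$

This inequality no longer involves the controller.

Suppose (7)–(9) are infeasible with $n=K$, and repeat the construction of Sections V-A and V-B. All $\mathcal W_k$ are zero, so the identifications preserve each summand $\mathcal H_r$, $-1\le r\le K$. Project all $\alpha_k$ and $\beta_k$ onto $\mathcal H_r$ and put $\tau=(r+1)h$. The projection of $x^\circ$ vanishes after $\tau$, and that of $\lambda^\circ$ vanishes before $\tau$. For $0\le r<K$, their values at $\tau$ from the left and right are $\sqrt h\,x(g_r)$ and $\sqrt h\,\lambda(\tilde g_r)$, by (19). For $r=-1$ or $r=K$, one of the two trajectories is zero.

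Sampling and matching as in Lemma 4 places these trajectories on a fixed finite network. The residuals have root mean square $O(h)\varsigma_r+o(1)$, where $\varsigma_r^2$ is the expected energy on $[0,T]$ of the projected $\dot x_k$ and $\dot\lambda_k$. Since $D_i$ and $J_i'$ have right inverses, we can adjust $w$ and $\zeta$ to keep $y=0$ and $\tilde u=0$ exactly. The resulting state corrections solve linear equations with uniformly bounded coefficients, so all corrections are of the same order as the residuals.

Apply (25), divide by $M$, let $M\to\infty$, and sum over $r$. By orthogonality, the energies of the projections add up to those of the full signals. In particular, the $\varsigma_r^2$ and all other squared quantities have bounded sums, so the total error is $O(h)$ by the Cauchy–Schwarz inequality. The terms $2\lambda(\tau)'x(\tau)$ add up to $2Kh\eta$. We obtain (24) again, and the same contradiction. ∎

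## VI. Conclusion

For linear nodes with node-wise disturbances, and an $H_\infty$ bound required uniformly over all wirings, coupled dissipation inequalities describe exactly what Lipschitz local output feedback can achieve. Their infeasibility without memory excludes every such detector, compensator or controller on switching networks. Their infeasibility for all delay lines does the same on fixed networks. Two questions remain open: an explicit bound on the number of delay sections in Theorem 2, and an exact condition that exploits a disturbance common to all nodes.
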